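# When Is Control by Tie-Breaking Hard in a Random Election?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control by tie-breaking on uniformly random votes for a simple two-stage rule: eliminate half of the $m$ candidates by veto, then elect the Bucklin winner. Suppose the number of voters is a multiple of $m$ close to $m^\gamma$. For $1<\gamma<5/3$, an efficient chair can almost always elect anyone able to survive the first stage. For $\gamma\ge3$, ties are almost always small enough for exhaustive search. For $5/3<\gamma<3$, the winner is almost always independent of the tie-breaking, but this is hard to certify. Under the learning with errors assumption, which follows from the worst-case quantum hardness of lattice problems, every correct algorithm needs superpolynomial time on almost all such elections. If $2<\gamma<3$ and learning parity with noise needs nearly exponential time, exhaustive search is essentially optimal. In explicit parameter ranges, the conditional hardness extends to coalitional manipulation of this rule and to candidate control of Bucklin itself.

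## 1 INTRODUCTION

Bartholdi, Tovey and Trick [2] proposed that computational complexity might protect an election from its chair. One power that a chair often holds is to resolve ties. The candidates she can elect in this way are the winners under *parallel universes tie-breaking* (PUT). Recognizing them is NP-complete for STV [7] and ranked pairs [6]. Mattei, Narodytska and Walsh [17] proved the same for Baldwin and Coombs. They also showed that two stages suffice, using a rule that removes half of the candidates by veto and then applies plurality. Boehmer, Bredereck and Peters [4] later gave exponential and parameterized lower bounds for elimination rules.

All of these results concern the worst case, and Mattei et al. close by asking how hard the problem is in practice. The usual benchmark is *impartial culture*, where votes are independent and uniformly random. Much of the evidence there points towards easiness. Random manipulations succeed with noticeable probability [13], and the size of a coalition usually predicts whether it can manipulate [19]. Search also performs well in experiments on PUT [23] and on Bucklin control [21]. Cryptographic barriers to manipulation are known, but for rules designed to contain them [9, 14].

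Guessing well is not the same as solving a problem quickly on average [11]. The difference matters for tie-breaking. A chair who must announce the PUT winners has to be sure that everyone else loses. So does an auditor who wants to confirm that the chair's decisions were harmless. This is the requirement in Levin's theory of average-case complexity [16], where an algorithm may occasionally be slow but may not be wrong.

In this paper we show, under standard cryptographic assumptions, that control by tie-breaking can be hard in this sense on almost every election. We take the two-stage rule of Mattei et al. and replace plurality by Bucklin. With $m$ candidates and $m\lfloor m^{\gamma-1}\rfloor\approx m^\gamma$ random voters, there are three regimes.

- If $1<\gamma<5/3$, an efficient chair can almost always elect any candidate able to survive the first stage.
- If $5/3<\gamma<3$, there is almost always just one PUT winner. Yet under the learning with errors assumption, a polynomial-time algorithm that must not err almost always fails to rule out even one of the roughly $m/2$ candidates able to survive the first stage.
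- If $\gamma\ge3$, ties almost always have logarithmic size, and the problem is easy again.

For $2<\gamma<3$, a strong assumption on learning parity with noise determines the running time to be $\exp(m^{(3-\gamma)/2\pm o(1)})$.

Our methods also apply to control by adding or deleting $m^\kappa$ candidates under Bucklin, which is NP-hard in the worst case [10]. For $\gamma\ge2$, this is easy on almost all elections when $2/3<\kappa<1$. Under learning with errors, it is hard on almost all elections when $0<\kappa<2/3$.

The reduction rests on one observation. The rank of a candidate in a vote is a linear function of the chair's decisions, so modulo $q$ each vote is a linear equation in those decisions. We hide a solution to these equations, with noise, in votes that look uniformly random. The solution selects a shortlist on which the chosen candidate unusually often lands just above the decisive rank.

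Two ingredients come from elsewhere. The correlation between thresholds and hidden periodic signals underlies hardness results for agnostically learning halfspaces [15, 8, 22]. Proving that refutation [12] is hard by planting an undetectable solution is also an established method [1].

## 2 FORMAL BACKGROUND

An election has a set $C$ of $m$ candidates and a profile $P$ of $n$ strict linear orders. For $c\in S\subseteq C$, let $A_{S,\ell}(c)$ count the voters who put $c$ among their first $\ell$ members of $S$. We call this the score of $c$ at level $\ell$. We use two rules.

**Bucklin on $S$:** The *deciding level* is the least $\ell$ at which some candidate has a majority, that is, a score above $n/2$. The co-winners have the highest score at this level. By averaging, the deciding level is at most $|S|/2+1$.

**Veto+Bucklin:** Let $n_c$ count the voters who rank $c$ last. Put $k=\lceil m/2\rceil$, let $\tau$ be the $k$th smallest of these counts, and set
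$$F=\{c:n_c<\tau\},\qquad Q=\{c:n_c=\tau\},\qquad r=k-|F|.$$
The chair chooses $X\subseteq Q$ of size $r$. Bucklin is run on the *shortlist* $F\cup X$, and the chair selects a co-winner. The members of $F\cup Q$ are the *contenders*, and $f=\min(r,|Q|-r)$ is the chair's *freedom*.

**Name:** CONTROL BY TIE-BREAKING
**Question:** Given $P$ and $p\in C$, can the chair make her choices so that $p$ wins?

Whenever we make $p$ win, $p$ is the only Bucklin co-winner. Our results therefore hold whether or not the chair must break ties by a linear order.

### 2.1 Random elections

Fix a rational $\gamma>1$ and put
$$\lambda=\lfloor m^{\gamma-1}\rfloor,\qquad n=\lambda m,\qquad \nu=(3-\gamma)/2.$$
All exponents are rational constants, and $m\to\infty$. A quantity is *negligible* if it is $m^{-\omega(1)}$. An event holds *with high probability* if it fails with probability $o(1)$. It holds *with overwhelming probability* if it fails with negligible probability.

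We generate impartial culture as follows. Voter $v$ draws independent uniform *positions* $U_{vc}\in[0,1]$ and ranks the candidates by increasing position. She then draws a uniform $z_v\in C$ and moves it to last place. The first stage depends only on $z=(z_v)$. Algorithms use $m$-bit positions, and we ignore the negligible error this causes.

Call $z$ *balanced* if $|n_c-\lambda|\le\sqrt\lambda\log m$ for every $c$. When studying Bucklin alone, we omit the move to last place and call $z$ *void*. In either case, for $\ell<|S|$,
$$\mathbb E[A_{S,\ell}(c)\mid z]=\frac{n\ell}{|S|}\pm2\sqrt\lambda\log m. \tag{1}$$
For void $z$ there is no error. Otherwise, with $n_S=\sum_{x\in S}n_x$, the expectation is
$$(n-n_S)\frac{\ell}{|S|}+(n_S-n_c)\frac{\ell}{|S|-1}=\frac{n\ell}{|S|}+\frac{\ell}{|S|-1}\Big(\frac{n_S}{|S|}-n_c\Big).$$

A *setting* is a tuple $(z,F,Q,r)$ with the following properties:

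- $z$ is void or balanced.
- $F$ and $Q$ are disjoint, $0\le r\le|Q|$, and $k=|F|+r\ge m/2$.
- At least $n/3$ voters are *free*, meaning that $z$ is void or $z_v\notin F\cup Q$.

Shortlists and freedom are defined as above. Within a setting, only the positions are random. Moving one candidate from $Q$ to $F$ and decreasing $r$ by one costs at most one unit of freedom. Results about $p\in F$ therefore extend to all contenders.

Besides the Chernoff and Hoeffding bounds, we use Bernstein's inequality. If independent variables in $[-1,1]$ have second moments summing to at most $V$, their sum is within $O(\sqrt{Vx}+x)$ of its mean except with probability $2e^{-x}$.

### 2.2 Hardness assumptions

An algorithm for a control problem is *sound* if it either *rules out* $p$ or gives no answer, and on every yes-instance it rules out $p$ with probability at most $2^{-m}$. Any correct algorithm with a time limit gives a sound algorithm.

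A *noisy equation* modulo $q$ with secret $s\in\{0,1\}^d$ is a pair $(a,b)$, where $a\in\mathbb Z_q^d$ is uniform and $b=\langle a,s\rangle+y$ for independent noise $y$. Take polynomially many such equations with a common, uniformly random secret. They are *pseudorandom* against a time bound if no randomized algorithm within that bound distinguishes them from uniform pairs with inverse-polynomial advantage for infinitely many $d$.

**Learning with errors (LWE):** For every integer $\alpha\ge3$, with $q$ the least prime at least $d^\alpha$, some efficiently samplable noise distribution on $\{0,\dots,2d^2\}$ makes the equations pseudorandom against polynomial time.

**Strong learning parity with noise (strong LPN):** For $q=2$ and $\Pr[y=1]=1/4$, the equations are pseudorandom against time $\exp(d^{1-\varepsilon})$ for every $\varepsilon>0$.

The first is the usual LWE assumption with a binary secret and with Gaussian noise truncated and shifted. It follows from a worst-case assumption: that no polynomial-time quantum algorithm approximates the shortest independent vectors problem within a polynomial factor on all lattices of infinitely many dimensions. Regev [20] reduces that problem to LWE with a uniform secret, which we take to have dimension $\lfloor\sqrt d\rfloor$ and noise width $3d^{1/4}$. Brakerski et al. [5] and Micciancio [18] pass to binary secrets of dimension $d$, increasing the width by a factor $O(\sqrt d)$.

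For comparison with the second assumption, the algorithm of Blum, Kalai and Wasserman [3] takes time $\exp(O(d/\log d))$.

## 3 COUNTING THE TIES

We first show that the tie at the cutoff has size about $m^\nu$, and that the cutoff is rarely close to either end of it.

**Lemma 1.** *With overwhelming probability, the first stage of Veto+Bucklin yields a setting with $|Q|=O((1+m^\nu)\log m)$. If $\gamma<3$, then for every $\varepsilon>0$ we have $f\ge m^{\nu-\varepsilon}$ with high probability.*

**Proof.** The counts $n_c$ are independent Poisson variables of mean $\lambda$, conditioned on having sum $n$. This condition has probability $\Theta(n^{-1/2})$. An event that is negligible for independent counts is therefore negligible for the true counts. In particular, $z$ is balanced with overwhelming probability.

For independent counts, the number of candidates with a given count is binomial with mean $\mu=O(m/\sqrt\lambda)=O(m^\nu)$. It exceeds $h=(1+\mu)\log m$ with probability at most $(e\mu/h)^h$, which is negligible. This bounds $|Q|$. There are then $(1/2-o(1))m$ non-contenders, each with $(1-o(1))\lambda$ vetoes, so at least $n/3$ voters are free.

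Let $Y_j=|\{c:n_c\le j\}|$, and let $\Psi$ be the Poisson distribution function. With overwhelming probability, $Y_j=m\Psi(j)\pm\sqrt m\log m$ for all $j\le n$. Note that
$$f=\min(k-Y_{\tau-1},\,Y_\tau-k).$$

Suppose $\gamma<2$. For integer $\lambda$, an estimate of Ramanujan proved by Watson [24] gives
$$\Psi(\lambda-1)+\vartheta\,\big(\Psi(\lambda)-\Psi(\lambda-1)\big)=\tfrac12\quad\text{for some }\vartheta\in[\tfrac13,\tfrac12].$$
Here $m(\Psi(\lambda)-\Psi(\lambda-1))=\Theta(m^\nu)$ and $\nu>1/2$. Hence $\tau=\lambda$ and $f=\Omega(m^\nu)$.

Suppose $2\le\gamma<3$. We claim that if $|j-\lambda|\le\sqrt\lambda$, then $Y_j$ takes any given value with probability $O(m^{-1/2})$. Pair off the candidates, and condition on each pair's total and on any leftover count. With overwhelming probability, $\Omega(m)$ totals lie in $[2\lambda+3\sqrt\lambda,\,2\lambda+4\sqrt\lambda]$. The totals split independently and binomially. Each of these $\Omega(m)$ pairs contributes $0$ or $1$ to $Y_j$, and by the central limit theorem both outcomes have probability bounded away from zero. The claim follows.

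If $f<m^{\nu-\varepsilon}$, some $j$ has $|Y_j-k|<m^{\nu-\varepsilon}$. Except with negligible probability, this $j$ satisfies $|m\Psi(j)-m/2|\le3\sqrt m\log m$. There are $O(m^{1/2-\nu}\log m)$ such values of $j$, all within $\sqrt\lambda$ of $\lambda$. The claim and a union bound give total probability $O(m^{-\varepsilon}\log m)$. □

**Theorem 1.** *If $\gamma\ge3$, then with overwhelming probability exhaustive search finds all PUT winners of Veto+Bucklin in polynomial time.*

**Proof.** By Lemma 1 there are at most $2^{|Q|}=m^{O(1)}$ shortlists. □

## 4 ELECTING ANY CONTENDER

With a large tie, the chair can concentrate on voters who rank $p$ near the middle and favour the tied candidates whom those voters put below $p$. She does this by rejection sampling, which keeps the votes independent.

**Lemma 2.** *Let $\max(2/3,\,1-\gamma/4)<\kappa<1$. In a setting with $f\ge3m^\kappa$, and for any $p\in F$, a randomized polynomial-time algorithm finds, with overwhelming probability, a shortlist on which $p$ is the unique Bucklin winner.*

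**Proof.** Put
$$t=\lfloor m^\kappa\rfloor,\qquad \Delta=\frac{m^{1+\varepsilon}}{\sqrt n},\qquad W=(\Delta+\sqrt t)\log^2m,\qquad \theta=\frac\Delta t.$$
For small enough $\varepsilon>0$, the bounds on $\kappa$ give $W=o(m)$, $\theta=o(1)$ and
$$\theta^2nW/m=m^{1+2\varepsilon}W/t^2=m^{-\Omega(1)}. \tag{2}$$
The algorithm may use the positions, since it can sample them from their conditional distribution given the profile.

*The algorithm.* Set aside $4t$ *test candidates* in $Q$. Let $G$ consist of $F\setminus\{p\}$ and $r-t$ other members of $Q$. Write $u_v=U_{vp}$, and let $h_v$ count the members of $G$ that $v$ ranks above $p$. Let $T$ be the set of free voters with
$$u_v\in[1/4,3/4]\quad\text{and}\quad|h_v+tu_v-k/2|\le W.$$
For a test candidate $x$, define $\Lambda_x=\prod_{v\in T}w_v(x)$, where
$$w_v(x)=\begin{cases}1-\theta&\text{if }U_{vx}<u_v,\\ 1+\theta u_v/(1-u_v)&\text{otherwise.}\end{cases}$$
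Accept $x$ with probability $\min(1,\Lambda_x/2)$. Let $X$ be the first $t$ accepted candidates, and return $S=\{p\}\cup G\cup X$.

*The set $T$.* Consider a free voter and a fixed set $X$ of $t$ test candidates. With overwhelming probability, $p$ has rank $u_vk\pm\sqrt m\log m$ in $S$, and $tu_v\pm\sqrt t\log m$ members of $X$ are above $p$. Apart from a negligible event, we therefore have:

(a) If $v\in T$, the rank of $p$ is within $2W$ of $k/2$.

(b) If the rank of $p$ is within $W/2$ of $k/2$, then $v\in T$ and at least $t/3$ members of $X$ are above $p$.

The rank of $p$ is uniform. So (a) and the Chernoff bound give $|T|=O(nW/m)$ with overwhelming probability.

*The accepted candidates.* Condition on the positions of $G\cup\{p\}$. The variables $w_v(x)-1$ are independent, have mean zero, and have absolute value at most $3\theta$. By (2), $\mathbb E\Lambda_x^2=O(1)$. Since $\log\Lambda_x\le\sum_v(w_v(x)-1)$, Hoeffding's bound shows that $\Pr[\Lambda_x>2]$ is negligible. By Cauchy–Schwarz, so is $\mathbb E[\Lambda_x\mathbf 1_{\Lambda_x>2}]$.

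Up to negligible total variation distance, each test candidate is thus accepted by an independent fair coin, and an accepted candidate's positions have density $\Lambda_x$. At least $t$ are accepted with overwhelming probability. Given $X$, the votes on $S$ can then be generated independently as follows:

1. Draw all positions uniformly.
2. In each vote, mark each member of $X$ independently with probability $\theta$.
3. If $v\in T$, redraw each marked candidate that is above $p$ uniformly below $p$.

*The scores.* Fix a free voter and a level $\ell$ with $|\ell-k/2|\le W/4$. Let $B\sim\mathrm{Bin}(\lceil t/3\rceil,\theta)$. Redrawing never hurts $p$. By (b), it raises the probability that $p$ is in the top $\ell$ by at least
$$\frac1k\sum_{1\le i\le W/4}\Pr[B\ge i]-m^{-\omega(1)}\ \ge\ \frac{\Delta}{4k}.$$
The inequality holds because $\mathbb EB\ge\Delta/3$ and $B\le W/4$ with overwhelming probability.

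Now let $c\ne p$, and let $M$ be the number of marks in this vote. Redrawing brings $c$ into the top $\ell$ only if $v\in T$ and the initial rank of $c$ lies in $(\ell,\ell+M]$. The initial ranks of $p$ and $c$ form a uniform pair of distinct values, independent of $M$. By (a), the probability is $O(W\Delta/k^2)=o(\Delta/k)$.

We have $n\Delta/k\ge m^\varepsilon\sqrt n$. By (1) and Hoeffding's bound, with overwhelming probability all these levels and all $c\ne p$ satisfy
$$A_{S,\ell}(p)\ge\frac{n\ell}k+\frac{n\Delta}{13k},\qquad A_{S,\ell}(c)\le\frac{n\ell}k+o\Big(\frac{n\Delta}k\Big).$$
No rival has a majority at the lowest of these levels. From that level through $k/2+1$, the score of $p$ is strictly highest. Hence $p$ is the unique winner. □

**Theorem 2.** *If $1<\gamma<5/3$, then with high probability the PUT winners of Veto+Bucklin are exactly the contenders, and a randomized polynomial-time algorithm finds a winning tie-breaking for each of them.*

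**Proof.** In this range $\max(2/3,\,1-\gamma/4)<\nu<1$. Choose $\kappa$ slightly below $\nu$, and apply Lemmas 1 and 2 with a union bound over the contenders. □

The algorithm can check its shortlists, so it need never give a wrong answer.

## 5 WHEN TIES DO NOT MATTER

Changing $t$ members of a shortlist typically moves a candidate about $\sqrt t$ places relative to the middle of a vote. This affects about $n\sqrt t/m$ of her points, with random signs. The best of $2^t$ choices should therefore gain about $\sqrt{nt^{3/2}/m}$ points. That is less than the natural spread $\sqrt n$ when $t\ll m^{2/3}$.

To make this precise, let $Z_c=|\{v:U_{vc}\le1/2\}|$. These are independent $\mathrm{Bin}(n,1/2)$ variables, and they are independent of $z$.

**Lemma 3.** *Let $\gamma>5/3$ and $t=\lfloor m^\kappa\rfloor$ with $1/2\le\kappa<2/3$. Fix a void or balanced $z$ and a set $S_0$ of size $k\ge m/2$. Consider all Bucklin elections on sets $S$ with $|S\triangle S_0|\le t$, with up to $t$ arbitrary extra votes. For some constant $\delta>0$, with overwhelming probability every co-winner $c$ of every such election satisfies*
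$$Z_c\ge\max_{x\in S}Z_x-m^{-\delta}\sqrt n.$$
*With high probability, only $o(m)$ candidates are co-winners of any of these elections.*

**Proof.** Fix $S$, a candidate $c\in S$, and a level $\ell$ within $\sqrt t$ of $|S|/2$. Let $H_v$ and $H_v^0$ count the members of $S$ and of $S_0$ that $v$ ranks above $c$. Define
$$I_v=\mathbf 1[H_v<\ell],\qquad I_v^0=\mathbf 1[H_v^0<k/2],\qquad J_v=\mathbf 1[U_{vc}\le1/2].$$

If $z_v=c$, then $I_v=I_v^0=0$. Otherwise, write $u=U_{vc}$. With overwhelming probability,
$$H_v^0=uk\pm\sqrt m\log m,\qquad H_v-H_v^0=u(|S|-k)\pm\sqrt t\log m. \tag{3}$$

Suppose (3) holds and $I_v\ne I_v^0$. Then $|H_v^0-k/2|\le3t$, so $|u-1/2|=O((t+\sqrt m\log m)/m)$. As $t\le m^{2/3}$, this gives $t|u-1/2|=O(\sqrt t\log m)$. The second part of (3) now yields
$$H_v-\ell=H_v^0-k/2\pm O(\sqrt t\log m).$$
Exactly one of $H_v-\ell$ and $H_v^0-k/2$ is negative, so $|H_v^0-k/2|=O(\sqrt t\log m)$. Since $H_v^0$ is uniform on at least $k-1$ values,
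$$\Pr[I_v\ne I_v^0]=O(\sqrt t\log m/m).$$

Apply Bernstein's inequality to $\sum_v(I_v-I_v^0)$ with $x=t\log^2m$. There are at most $(m+1)^{t+2}$ triples $(S,c,\ell)$. With overwhelming probability, all these sums are therefore within
$$O\Big(\sqrt{nt^{3/2}\log^3m/m}+t\log^2m\Big)=O(m^{-2\delta}\sqrt n)$$
of their means, for small enough $\delta>0$.

Next, (3) gives $\Pr[I_v^0\ne J_v]=O(\log m/\sqrt m)$ when $z_v\ne c$, and at most $2\lambda$ voters have $z_v=c$. The sum $\sum_v(I_v^0-J_v)$ depends on neither $S$ nor $\ell$. Bernstein's inequality with $x=\log^2m$ bounds its deviation by $O(m^{-2\delta}\sqrt n)$ as well, for every $c$. Combining the two bounds with (1), we obtain
$$A_{S,\ell}(c)=\frac{n\ell}{|S|}+Z_c-\frac n2\pm O(m^{-2\delta}\sqrt n) \tag{4}$$
for all triples at once. Extra votes change the scores and the majority threshold by at most $t$, which the error term absorbs.

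With overwhelming probability, every $Z_c$ is within $\sqrt n\log m$ of $n/2$. At the lowest level covered by (4), the term $n\ell/|S|$ is below $n/2$ by $\Omega(n\sqrt t/m)=\Omega(m^{1/12}\sqrt n)$. Nobody has a majority there. So (4) covers the deciding level, and the first claim follows.

Finally, let $\xi$ be the $(t+1)$st largest $Z_x$ with $x\in S_0$. Every $S$ has a member with $Z_x\ge\xi$, so every co-winner has $Z_c\ge\xi-\sqrt n$. Since $t=o(m)$, the central limit theorem gives $(\xi-n/2)/\sqrt n\to\infty$ in probability. With high probability, only $o(m)$ candidates reach $\xi-\sqrt n$. □

**Theorem 3.** *If $\gamma>5/3$, then with high probability Veto+Bucklin has exactly one PUT winner.*

**Proof.** Since $\nu<2/3$, Lemma 1 lets us apply Lemma 3 with $t\ge|Q|$ and with $S_0$ any shortlist determined by $z$. Put $g=\lceil m^{-\delta}\sqrt n\rceil$. It suffices to show that, with high probability, some $c\in F$ has $Z_c>Z_x+g$ for every other contender $x$.

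Let $g'=\lfloor\sqrt n/\log m\rfloor$, and suppose $|y-n/2|\le\sqrt n\log m$. Consecutive probabilities in the sequence $\Pr[Z_c=y+i]$, $0\le i\le g'$, have ratio $1\pm O(\log m/\sqrt n)$. They are thus all within a constant factor of one another, and
$$\Pr[y\le Z_c\le y+g]\le O(g/g')\Pr[Z_c>y].$$
Take $y$ to be the largest value among the other contenders, average over $y$, and sum over $c$. The events on the right are disjoint. So the two largest values are within $g$ of each other with probability $O(g/g')=o(1)$. By symmetry, the unique leader belongs to $Q$ with probability at most $|Q|/k=o(1)$. □

## 6 HIDING A WAY TO WIN

Theorem 3 says that the chair is almost always powerless. We now show that it is hard to confirm this for the election at hand. The main step turns equations into votes.

**Lemma 4.** *Fix a constant $\eta>0$, a setting, and $p\in F$. Let $q\ge2$ and $d\ge1$, and put $L=q^2\lceil\log^2m\rceil$. Suppose that*
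$$dL\le\min(f,m^{2/3})\qquad\text{and}\qquad q\sqrt n\ge m^{1+\eta}.$$
*There is a randomized polynomial-time map from $n$ pairs $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$ to profiles with these properties.*

1. *Uniform pairs give a profile within negligible total variation distance of impartial culture conditioned on $z$.*
2. *Suppose the pairs are noisy equations with secret $s$ and independent noise $y\in\{0,\dots,q-1\}$ of mean at most $q/8$. Then with overwhelming probability $p$ is the unique Bucklin winner on a shortlist $S(s)$, and remains so after adding any $\sqrt n$ or fewer votes.*

**Proof.** Choose any disjoint blocks $B_i^0,B_i^1\subseteq Q$ of size $L$, for $1\le i\le d$. Let $G$ consist of $F\setminus\{p\}$ and any $r-dL$ further members of $Q$. This is possible because $dL\le f$. Each secret $s$ defines a shortlist
$$S(s)=\{p\}\cup G\cup B_1^{s_1}\cup\dots\cup B_d^{s_d}.$$
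Put $\ell=\lceil k/2-q/48\rceil$.

We need one fact about binomials. If $u\in[1/4,3/4]$ and $\omega\ne1$ is a $q$th root of unity, then $|1-u+u\omega|^2\le1-3/q^2$. By Fourier inversion, for every $L'\ge L$ and every residue $j$,
$$\Pr[\mathrm{Bin}(L',u)\equiv j]=(1\pm m^{-\omega(1)})/q. \tag{5}$$
All congruences are modulo $q$. Note that $|G|=k-1-dL\ge L$.

*The map.* Voters who are not free receive uniform positions. Each free voter uses one pair $(a,b)$. Draw the position $u$ of $p$ uniformly. If $u\notin[1/4,3/4]$, draw all other positions uniformly. Otherwise, write $h_i^0$, $h_i^1$ and $h_G$ for the numbers of members of $B_i^0$, $B_i^1$ and $G$ above $p$, and proceed as follows.

- For each $i$, draw the positions of $B_i^0\cup B_i^1$ conditioned on $h_i^1-h_i^0\equiv a_i$.
- Draw the positions of $G$ conditioned on $h_G+\sum_ih_i^0\equiv\ell-1-b$.
- Draw all remaining positions uniformly.

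The votes are then formed from the positions and $z$ as in Section 2.1.

By (5), each condition has probability $(1\pm m^{-\omega(1)})/q$. Rejection sampling therefore meets it within $qm$ attempts, except with negligible probability.

*Uniform pairs.* Given $u\in[1/4,3/4]$, each outcome is consistent with exactly one pair $(a,b)$. That pair has probability $q^{-d-1}$. The $d+1$ conditions multiply the density by $q^{d+1}(1\pm m^{-\omega(1)})$. So the positions have density $1\pm m^{-\omega(1)}$, which proves the first property.

*Noisy equations.* Let $H$ count the members of $S(s)$ above $p$ in a free vote. If $u\in[1/4,3/4]$, then
$$H=h_G+\sum_ih_i^0+\sum_is_i(h_i^1-h_i^0)\equiv\ell-1-b+\langle a,s\rangle\equiv\ell-1-y.$$
Given $y$ and such a $u$, the same count as before shows that the positions have density
$$(1\pm m^{-\omega(1)})\;q\,\mathbf 1[H\equiv\ell-1-y]. \tag{6}$$

We compute the probability, given $y$, that $p$ is in the top $\ell$. We omit negligible errors throughout. With uniform positions, $H$ is uniform on $\{0,\dots,k-1\}$, and given $u$ it is $\mathrm{Bin}(k-1,u)$. Hence
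$$\Pr[H<\ell]=\frac\ell k+\sum_{j<\ell}g(j)\,\big(q\,\mathbf 1[j\equiv\ell-1-y]-1\big),$$
where
$$g(j)=\int_{1/4}^{3/4}\Pr[\mathrm{Bin}(k-1,u)=j]\,du=\frac{\Pr[\mathrm{Bin}(k,\frac14)\le j]-\Pr[\mathrm{Bin}(k,\frac34)\le j]}k.$$
The last identity follows by differentiating $\Pr[\mathrm{Bin}(k,u)\le j]$ with respect to $u$.

For $j<\ell$, the second probability in the numerator is negligible. Let $J\sim\mathrm{Bin}(k,1/4)$, so that $J<\ell$ with overwhelming probability. Then
$$\Pr[H<\ell]=\frac\ell k+\frac1k\,\mathbb E\sum_{j=J}^{\ell-1}\big(q\,\mathbf 1[j\equiv\ell-1-y]-1\big).$$
Complete periods contribute zero. The inner sum thus equals $q\,\mathbf 1[y<\rho]-\rho$, where $\rho=(\ell-J)\bmod q$. By (5), $\rho$ is uniform up to negligible error. We conclude that
$$\Pr[H<\ell]=\frac1k\Big(\ell+\frac{q-1}2-y\Big). \tag{7}$$
Averaged over the noise, this is at least $(\ell+q/8)/k$, since $q\ge2$. The same computation at level $\ell-1$, with $(y-1)\bmod q$ in place of $y$, gives $\Pr[H<\ell-1]\ge(\ell-1-q)/k$.

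Up to its negligible error, the density (6) is symmetric in the members of $S(s)\setminus\{p\}$. The probabilities of being in the top $\ell$ sum to $\ell$. So each rival is in the top $\ell$ with probability at most $\ell/k$. Likewise, each rival is in the top $\ell-1$ with probability at most $(\ell-1)/k+O(q/k^2)$.

Given $s$, the votes are independent, and at least $n/3$ are free. Put $D=nq/k\ge m^\eta\sqrt n$. By (1) and Hoeffding's bound, with overwhelming probability every rival $c$ satisfies
$$\begin{aligned}
A_{S(s),\ell}(p)&\ge n\ell/k+D/24-o(D)\ \ge\ n/2+D/50,\\
A_{S(s),\ell}(c)&\le n\ell/k+o(D),\\
A_{S(s),\ell-1}(c)&\le n(\ell-1)/k+o(D)\ \le\ n/2-D/50.
\end{aligned}$$
No rival has a majority before level $\ell$. At level $\ell$, candidate $p$ has a majority and the strictly highest score. Hence $p$ is the unique winner. All margins are $\Omega(D)$, so they survive $\sqrt n$ extra votes. □

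We can now prove the main result.

**Theorem 4.** *Let $5/3<\gamma<3$, and consider control by tie-breaking for Veto+Bucklin under impartial culture.*

1. *Under LWE, every sound polynomial-time algorithm, with high probability, rules out no contender.*
2. *Under strong LPN, if $\gamma>2$, the same holds for sound algorithms running in time $\exp(m^{\nu-\varepsilon})$, for any $\varepsilon>0$.*

**Proof.** We choose parameters using only $\max(0,2-\gamma)<\nu<2/3$.

For the first part, choose $\beta$ with $\max(0,1-\gamma/2)<\beta<\nu/2$. Choose an integer $\alpha\ge3$ with $2\beta+\beta/\alpha<\nu$. Let $d=\lceil m^{\beta/\alpha}\rceil$, and let $q$ be the least prime at least $d^\alpha$. Then $q=\Theta(m^\beta)$, and the noise is at most $2d^2\le q/8$ for large $m$.

For the second part, we may assume $\varepsilon<\nu$. Take $q=2$ and $d=\lceil m^{\nu-\varepsilon/2}\rceil$. The noise has mean $q/8$. The time bound, even with polynomial overhead, is at most $\exp(d^{1-\varepsilon'})$ for some $\varepsilon'>0$.

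In both cases $dL\le m^{\nu-\Omega(1)}$ and $q\sqrt n\ge m^{1+\Omega(1)}$. Call $z$ *good* if it yields a setting with $f>dL$. This can be checked in polynomial time, and by Lemma 1 it holds with high probability.

Suppose a sound algorithm rules out some contender with probability bounded away from zero for infinitely many $m$. We build a test for pairs of dimension $d$:

1. Choose uniformly one of the polynomially many $m$ that give this $d$.
2. Draw $z$, and reject unless it is good.
3. Choose a contender $p$ uniformly, and build a profile by Lemma 4.
4. Accept if the algorithm rules out $p$.

On uniform pairs, the first property of Lemma 4 shows that the test accepts with inverse-polynomial probability for infinitely many $d$. On noisy equations, the second property shows that the instance is a yes-instance with overwhelming probability. By soundness, the test then accepts with negligible probability. This contradicts the assumption. □

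**Corollary 1.** *Let $5/3<\gamma<3$. Under LWE, every correct algorithm for control by tie-breaking in Veto+Bucklin, with high probability, exceeds any given polynomial time bound for all contenders but at most one. Under strong LPN, if $\gamma>2$, the same holds for the bound $\exp(m^{\nu-\varepsilon})$, for any $\varepsilon>0$.*

**Proof.** Stopping the algorithm at the time bound gives a sound algorithm. By Theorem 3, the correct answer is negative for all contenders but one. By Theorem 4, the stopped algorithm gives none of these answers. □

In particular, under LWE the problem is not solvable in average polynomial time. Exhaustive search takes time $\exp(m^{\nu+o(1)})$ by Lemma 1, so the exponent $\nu$ in the second bound is optimal.

The construction also gives elections in which control is possible but cannot be found.

**Corollary 2.** *Let $5/3<\gamma<3$ and assume LWE. There is an efficiently samplable distribution on Veto+Bucklin instances $(P,p)$ that is indistinguishable in polynomial time from impartial culture with $p$ uniform in $F$. Under it, some tie-breaking elects $p$ with high probability, but every polynomial-time chair finds one with probability $o(1)$.*

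**Proof.** Draw $z$ and $p$. If $z$ is good, apply Lemma 4 to LWE equations with the parameters of Theorem 4. Otherwise use uniform positions.

A distinguisher for these instances gives one for LWE. The reduction can generate both distributions itself, so it can find by sampling a value of $m$ at which the distinguisher succeeds.

By Lemma 4, $p$ can be elected with high probability. Under impartial culture, Theorem 3 shows that $p$ can be elected with probability $o(1)$. A winning tie-breaking can be checked in polynomial time. A chair whose success probability does not tend to zero would therefore distinguish the two distributions. □

## 7 RELATIONSHIP TO MANIPULATION AND CANDIDATE CONTROL

The same lemmas apply to other ways of changing a shortlist. We first give the chair's role to a coalition of $t$ extra voters who know the other votes and wish to elect $p$.

**Theorem 5.** *Let $5/3<\gamma<3$ and $t=\lfloor m^\kappa\rfloor$ with $\max(0,2-\gamma)<\kappa<2/3$. Consider Veto+Bucklin with ties broken in a fixed order. Under impartial culture, with high probability $t$ manipulators can elect only $o(m)$ candidates. Under LWE, every sound polynomial-time algorithm for this manipulation problem, with high probability, rules out no member of $F$.*

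**Proof.** Each extra veto exchanges at most one member of the shortlist. The first claim therefore follows from Lemma 3, applied with an exponent strictly between $\max(\kappa,1/2)$ and $2/3$.

For the second claim, repeat the proof of Theorem 4 with $p\in F$ and with $\min(\kappa,\nu)$ in place of $\nu$. Then $dL\le t$. In Lemma 4, let the blocks and $G\cap Q$ be the $r+dL$ members of $Q$ most favoured by the fixed order.

The coalition vetoes each member of $\bigcup_iB_i^{1-s_i}$ once and spends any remaining vetoes on non-contenders. The resulting shortlist is $S(s)$. Since $t\le\sqrt n$, candidate $p$ still wins the second stage. □

Finally we remove the first stage. In *control by deleting candidates*, the chair may delete up to $t$ candidates other than $p$. In *control by adding candidates*, we designate $2t$ of the $m$ candidates as spoilers. The chair may admit up to $t$ of them, and $p$ is not a spoiler. In both problems she wants $p$ to be the unique Bucklin winner.

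**Theorem 6.** *Let $\gamma\ge2$ and $t=\lfloor m^\kappa\rfloor$. For both control problems under impartial culture, the following hold.*

1. *If $2/3<\kappa<1$, then with overwhelming probability a randomized polynomial-time chair succeeds for every $p$.*
2. *If $0<\kappa<2/3$, then with high probability control is possible for only $o(m)$ choices of $p$. Under LWE, every sound polynomial-time algorithm, with high probability, rules out no $p$. Under strong LPN, if $\gamma>2$, this extends to time $\exp(m^{\kappa-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** Let $z$ be void. Let $Q$ be the spoilers or, for deletion, any $2t$ candidates other than $p$. Put $F=C\setminus Q$ and $r=t$. This is a setting with freedom $t$, and each of its shortlists results from a permitted control action.

The first part follows from Lemma 2, applied with an exponent between $2/3$ and $\kappa$.

For the second part, apply Lemma 3 with exponent $\max(\kappa,1/2)$ and with $S_0$ the candidates who run if the chair does nothing. This gives the bound $o(m)$. The hardness claims follow by the proof of Theorem 4, using this setting and $\kappa$ in place of $\nu$. □

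## 8 CONCLUSION

We have classified control by tie-breaking for Veto+Bucklin under impartial culture with $m\lfloor m^{\gamma-1}\rfloor$ voters, for every rational $\gamma>1$ other than $5/3$. Table 1 summarizes the results. The algorithms and the counts of winners are unconditional, while the lower bounds need the assumptions shown.

| Electorate | PUT winners | Time to determine them without error |
|---|---|---|
| $1<\gamma<5/3$ | all contenders | randomized polynomial |
| $5/3<\gamma\le2$ | one | superpolynomial (LWE) |
| $2<\gamma<3$ | one | superpolynomial (LWE); $\exp(m^{(3-\gamma)/2\pm o(1)})$ (strong LPN) |
| $\gamma\ge3$ | one | polynomial |

**Table 1.** Control by tie-breaking for Veto+Bucklin. Each entry holds with high probability.

Under impartial culture itself, our lower bounds concern algorithms that must not err. In the hard regime, guessing that ties make no difference is almost always right, and the difficulty lies in being sure. Corollary 2 gives elections where control is possible but infeasible, though their distribution is only computationally indistinguishable from impartial culture. Whether this happens under impartial culture itself remains open, and $\gamma=5/3$ is the natural place to look. We also leave open whether STV, Coombs or ranked pairs has a hard regime under impartial culture.

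## REFERENCES

[1] A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[2] J. Bartholdi, C. Tovey and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[3] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50, 2003.

[4] N. Boehmer, R. Bredereck and D. Peters. Rank aggregation using scoring rules. *AAAI*, 2023.

[5] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

[6] M. Brill and F. Fischer. The price of neutrality for the ranked pairs method. *AAAI*, 2012.

[7] V. Conitzer, M. Rognlie and L. Xia. Preference functions that score rankings and maximum likelihood estimation. *IJCAI*, 2009.

[8] I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.

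[9] E. Elkind and H. Lipmaa. Small coalitions cannot manipulate voting. *Financial Cryptography*, 2005.

[10] G. Erdélyi, M. Fellows, J. Rothe and L. Schend. Control complexity in Bucklin and fallback voting. arXiv:1103.2230.

[11] G. Erdélyi, L. Hemaspaandra, J. Rothe and H. Spakowski. Frequency of correctness versus average polynomial time. *Information Processing Letters* 109, 2009.

[12] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[13] E. Friedgut, G. Kalai and N. Nisan. Elections can be manipulated often. *FOCS*, 2008.

[14] E. Hemaspaandra, L. Hemaspaandra and C. Menton. Search versus decision for election manipulation problems. arXiv:1202.6641.

[15] A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing* 37, 2008.

[16] L. Levin. Average case complete problems. *SIAM Journal on Computing* 15, 1986.

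[17] N. Mattei, N. Narodytska and T. Walsh. How hard is it to control an election by breaking ties? *ECAI*, 2014. arXiv:1304.6174.

[18] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing* 14, 2018.

[19] E. Mossel, A. Procaccia and M. Rácz. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48, 2013.

[20] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56, 2009.

[21] J. Rothe and L. Schend. Control complexity in Bucklin, fallback, and plurality voting: an experimental approach. arXiv:1203.3967.

[22] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[23] J. Wang, S. Sikdar, T. Shepherd, Z. Zhao, C. Jiang and L. Xia. Practical algorithms for STV and ranked pairs with parallel universes tiebreaking. arXiv:1805.06992.

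[24] G. N. Watson. Theorems stated by Ramanujan (V): approximations connected with $e^x$. *Proceedings of the London Mathematical Society* 29, 1929.
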